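# Lipschitz Extension into Prox-Regular and Nearly Convex Subsets of Uniformly Convex Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We extend Ball's Lipschitz extension theorem to nonconvex targets. Let $\mathcal K$ be a closed subset of a 2-uniformly convex Banach space. Suppose that the convex hull of $\mathcal K\cap B(x,t)$ lies within $t\omega(t)$ of $\mathcal K$ for all $x\in\mathcal K$ and $t>0$, where $\omega$ is a Dini modulus. Then every Lipschitz map from a subset of a 2-uniformly smooth space into $\mathcal K$ has a $\mathcal K$-valued Lipschitz extension to a uniform neighbourhood of its domain. This covers all uniformly prox-regular subsets of $L_q$ and $W^{m,q}$ for $1<q\le2$. In these spaces it suffices that $\int_0^1\omega^\beta\,dt/t<\infty$ for some $1\le\beta<q$, while the conclusion fails in $\ell_q$ whenever $\int_0^1\omega^q\,dt/t=\infty$. For $s$-uniformly smooth domains and $p$-uniformly convex ranges, the Dini theorem holds for Hölder maps of exponent $s/p$.

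**Keywords:** Uniformly $r$-prox-regular sets, $q$-uniformly smooth Banach spaces, Lipschitz extension, modulus of nonconvexity, martingale inequalities, iterative schemes.

**AMS Mathematics Subject Classification:** 46B20, 46B80, 49J52, 54C20

## 1 Introduction

Projection methods for nonconvex variational inequalities rest on one estimate. If $\mathcal K$ is a uniformly $r$-prox-regular subset of a Hilbert space, the metric projection onto $\mathcal K$ is Lipschitz with constant $r/(r-r')$ within distance $r'<r$ of $\mathcal K$ [7, 17]. Salahuddin and Verma [18] use this estimate in $q$-uniformly smooth Banach spaces, with Lebesgue and Sobolev spaces as examples. It is not valid in that generality, and no other choice of retraction repairs it (Remark 4.9).

Weaker substitutes are known. Continuity properties of the metric projection onto prox-regular sets in Banach spaces are developed in [2, 6]. Michael [14] and Balashov and Repovš [3] obtained continuous retractions from bounds on nonconvexity. Ivanov and Lopushanski [9] joined nearby points of a proximally smooth set by rectifiable curves. We ask whether a Lipschitz family of nearly feasible points, depending on arbitrarily many parameters, can be replaced by a nearby Lipschitz family of feasible points.

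For linear targets, the relevant extension theory is due to Ball [4] and to Naor, Peres, Schramm and Sheffield [15]. Lang and Schroeder [10] treated metric targets with an upper curvature bound. Mendel and Naor [13] treated targets that have metric Markov cotype and a Lipschitz barycentre map. Prox-regularity in $L_q$ does not provide these structures in any evident way. Moreover, a prox-regular set need not be weakly closed, so the usual passage from finite to arbitrary extensions is unavailable.

Our main result, Theorem 4.5, answers the question for maps from a 2-uniformly smooth space to a 2-uniformly convex space, when the nonconvexity of $\mathcal K$ satisfies a Dini condition. A Lipschitz map that stays within a small distance $\delta$ of $\mathcal K$ can be moved into $\mathcal K$ by at most $48\delta$. Values already in $\mathcal K$ are kept, and the Lipschitz constant grows by a factor that depends only on the two spaces. No compactness of $\mathcal K$ is assumed. The extension theorem follows (Corollary 4.6), and so does the prox-regular case in $q$-uniformly smooth ranges (Corollary 4.7).

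In $L_q$, $1<q\le2$, we weaken the Dini condition to summability of any power $\beta\in[1,q)$, and Theorem 4.8 shows that no power above $q$ will do. Power gains of this kind are known for bi-Lipschitz parametrizations of finite-dimensional flat sets [8, 20]. We do not decide the endpoint $\beta=q$. The corrected map does not consist of nearest points, and we make no claim about solvability of the system in [18].

The proof alternates averaging with a return to $\mathcal K$, as in [14]. Each average is chosen by a duality argument in the spirit of [4]. A direct iteration would lose a constant factor at each of infinitely many steps. The new ingredient is a family of energy inequalities on finite networks that is equivalent to the Lipschitz condition, but survives each step with a summable loss.

## 2 Preliminaries

All spaces are real. For a nonempty closed subset $\mathcal K$ of a Banach space $\mathcal X$, we write $d_{\mathcal K}$ for the distance to $\mathcal K$. The closed ball is denoted by $B(x,t)$.

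A space is *$p$-uniformly convex* ($2\le p<\infty$) if its modulus of convexity is at least $c\,t^p$. It is *$s$-uniformly smooth* ($1<s\le2$) if its modulus of smoothness is at most $c\,t^s$. For $1<q<\infty$, the spaces $L_q$ and $W^{m,q}$ are $\max\{2,q\}$-uniformly convex and $\min\{2,q\}$-uniformly smooth. Each $W^{m,q}$ is isometric to a closed subspace of an $L_q$ space.

**Proposition 2.1.** Let $\mathcal X$ be $p$-uniformly convex and let $\mathcal Y$ be $s$-uniformly smooth. There is a constant $C$ such that:

(a) [16] every finite martingale in $\mathcal X$ satisfies
$$\mathbb E\|M_0\|^p+\sum_{k=1}^n\mathbb E\|M_k-M_{k-1}\|^p\le C\,\mathbb E\|M_n\|^p;$$

(b) [16] every finite martingale in $\mathcal Y$ satisfies
$$\mathbb E\|M_n-M_0\|^s\le C\sum_{k=1}^n\mathbb E\|M_k-M_{k-1}\|^s;$$

(c) [4, 15], [13, Corollary 1.13] every $(s/p)$-Hölder map from a subset of $\mathcal Y$ into $\mathcal X$ extends to $\mathcal Y$, with its constant multiplied by at most $C$.

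Part (c) is used only in Corollary 4.6.

**Definition 2.2.** The set $\mathcal K$ is *uniformly $r$-prox-regular* if every unit proximal normal is realized by an $r$-ball. That is, whenever $x\in\mathcal K$ is nearest to $z\notin\mathcal K$ and $u=(z-x)/\|z-x\|$, we have $d_{\mathcal K}(x+ru)=r$.

**Definition 2.3.** A *modulus* is a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ such that $\omega(t)/t$ is nonincreasing. The set $\mathcal K$ is *$\omega$-nearly convex* if
$$d_{\mathcal K}(z)\le t\omega(t)\qquad\forall x\in\mathcal K,\ t>0,\ z\in\operatorname{co}(\mathcal K\cap B(x,t)).$$

This is a bound on a version of Michael's nonconvexity [14], or of the convexity defect function of [1].

**Lemma 2.4.** Let $\mathcal X$ be uniformly convex and $q$-uniformly smooth. Every uniformly $r$-prox-regular set is $\omega$-nearly convex with $\omega(t)=C(t/r)^{q-1}$, where $C$ depends only on $\mathcal X$ and $q$.

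**Proof.** Let $J_q$ be the duality mapping. Xu's inequality [21] states that
$$\|a+b\|^q\le\|a\|^q+q\langle b,J_qa\rangle+c_q\|b\|^q.$$
Take $x,u$ as in Definition 2.2 and $y\in\mathcal K$. With $a=ru$ and $b=x-y$, the left side is at least $r^q$. Hence
$$\langle y-x,J_qu\rangle\le(c_q/q)\,r^{1-q}\|y-x\|^q.\tag{2.1}$$

Let $z\notin\mathcal K$ be a convex combination of points $y_i\in\mathcal K\cap B(x_0,t)$. In a uniformly convex space, the points having a nearest point in $\mathcal K$ are dense [19]. Take such a point $z'\notin\mathcal K$ near $z$, with nearest point $x$ and unit normal $u$. Then $\|y_i-x\|\le2\|y_i-z'\|\le4t+2\|z-z'\|$. Averaging (2.1) gives
$$d_{\mathcal K}(z')=\langle z'-x,J_qu\rangle\le\|z'-z\|+(c_q/q)\,r^{1-q}(4t+2\|z-z'\|)^q.$$
Let $z'\to z$. □

**Lemma 2.5.** Let $\mathcal K$ be $\omega$-nearly convex and let $R>0$. Let $\mu$ be a finitely supported probability measure on $\mathcal K$ with $\int\|x-a\|^2d\mu\le R^2$ for some $a\in\mathcal X$. Then its barycentre $z$ satisfies
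$$d_{\mathcal K}(z)\le C_0R\,\omega(R),\qquad C_0=12800.$$

**Proof.** Put $d=d_{\mathcal K}(z)$ and $t=40R$. Since $8t\omega(t)\le C_0R\omega(R)$, it suffices to exclude $d\ge8t\omega(t)$. Assume this inequality, and choose $x_0\in\mathcal K$ with $\|x_0-z\|\le2d$.

The distance from $z$ to $\operatorname{co}(\mathcal K\cap B(x_0,t))$ is at least $7d/8$. Hence some unit functional $u$ satisfies $\langle x-z,u\rangle\le-7d/8$ on this convex set. Put
$$h(\sigma)=\sup\{\langle x-x_0,u\rangle:x\in\mathcal K\cap B(x_0,\sigma)\}.$$
Then $h(t)\le2d$.

For $x\in\mathcal K\cap B(x_0,4\sigma)$, let $y=x_0+(x-x_0)/8$. Since $\|y-x_0\|\le\sigma/2$, the distance from $y$ to $\mathcal K\cap B(x_0,\sigma)$ equals $d_{\mathcal K}(y)$. This is at most $4\sigma\omega(4\sigma)\le16\sigma\omega(\sigma)$. Therefore
$$h(4\sigma)\le8h(\sigma)+128\,\sigma\omega(\sigma).$$
For $\sigma=4^jt$ we have $\sigma\omega(\sigma)\le16^jd/8$, so induction gives $h(4^jt)\le2d\cdot16^j$. Consequently every $x\in\mathcal K$ satisfies
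$$\langle x-z,u\rangle\le-\tfrac78d+32\,d\,\|x-x_0\|^2/t^2.$$

Now $\|x-x_0\|\le3\|x-z\|$ on $\mathcal K$, and $\int\|x-z\|^2d\mu\le4R^2$. Integration gives $0\le-\frac78+\frac{1152}{1600}$, a contradiction. □

## 3 Energy Inequalities on Finite Networks

From now on we assume the following.

**(H1)** $\mathcal X$ is $p$-uniformly convex, $\mathcal Y$ is $s$-uniformly smooth, and $\alpha=s/p$.

**(H2)** Either $\beta=1$, or $\mathcal X$ is a closed subspace of an $L_q$ space with $1<q\le2$, $p=2$ and $1\le\beta<q$.

A *network* is a finite set $V$ with symmetric weights $w_{ij}\ge0$ and a *boundary* $\partial\subseteq V$ that meets every connected component. Put $w_i=\sum_jw_{ij}$. A function $f$ is *harmonic at $i$* if $\sum_jw_{ij}(f_i-f_j)=0$.

Let $h_i$ be the law of the first boundary vertex visited by the random walk that starts at $i$ and has transition probabilities $w_{ij}/w_i$. For $i\in\partial$, this is the point mass at $i$. A function $u$ on $\partial$ has a unique extension that is harmonic off $\partial$, namely
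$$(Hu)_i=\sum_{b\in\partial}h_i(b)u_b.$$

For $f:V\to\mathcal X$, $\varphi:V\to\mathcal Y$ and $a,b\in\partial$, put
$$E(f)=\sum_{i,j}w_{ij}\|f_i-f_j\|^p,\qquad W(\varphi)=\sum_{i,j}w_{ij}\|\varphi_i-\varphi_j\|^s,\qquad c_{ab}=\sum_jw_{aj}h_j(b).$$
Note that $\sum_bc_{ab}=w_a$.

**Lemma 3.1.** The matrix $(c_{ab})$ is symmetric. There is a constant $C_1$, independent of the network, such that
$$E(Hu)\le C_1\sum_{a,b}c_{ab}\|u_a-u_b\|^p\qquad\forall u:\partial\to\mathcal X,\tag{3.1}$$
$$\sum_{a,b}c_{ab}\|\varphi_a-\varphi_b\|^s\le C_1W(\varphi)\qquad\forall\varphi:V\to\mathcal Y.\tag{3.2}$$

**Proof.** An *excursion* is a sequence $(i_0,\dots,i_\ell)$, $\ell\ge1$, whose endpoints lie in $\partial$ and whose other terms do not. Give it the mass
$$w_{i_0i_1}\prod_{0<k<\ell}\frac{w_{i_ki_{k+1}}}{w_{i_k}}.$$
This defines a finite measure that is invariant under reversal. Given its first step, an excursion is the random walk stopped at $\partial$. The excursions from $a$ to $b$ have total mass $c_{ab}$, which proves symmetry.

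The integral of the number of steps from $i$ to $j$ equals $w_{ij}$. Indeed, cut an excursion at such a step and reverse its initial part. Its mass is $w_{ij}$ times the probabilities of two stopped walks, starting at $i$ and at $j$. Now sum over both walks.

Given the first step, $(Hu)_{i_{k\wedge\ell}}-u_{i_0}$, $k\ge1$, is a bounded martingale with limit $u_{i_\ell}-u_{i_0}$. Apply Proposition 2.1(a), pass to the limit and integrate over the first step. This gives (3.1).

For (3.2) we use the forward and backward martingale decomposition, as in [15]. For $i\notin\partial$, let $b_i=\sum_j(w_{ij}/w_i)(\varphi_j-\varphi_i)$. Define
$$M=\sum_{0<k<\ell}(\varphi_{i_{k+1}}-\varphi_{i_k}-b_{i_k}),\qquad M'=\sum_{0<k<\ell}(\varphi_{i_{k-1}}-\varphi_{i_k}-b_{i_k}).$$
Proposition 2.1(b), Fatou's lemma and Jensen's inequality bound the integral of $\|M\|^s$ by $2^sC\,W(\varphi)$. By reversal, the same bound holds for $M'$. Finally,
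$$2(\varphi_{i_\ell}-\varphi_{i_0})=M-M'+(\varphi_{i_1}-\varphi_{i_0})+(\varphi_{i_\ell}-\varphi_{i_{\ell-1}}).$$
The $s$-th power of the norm of each of the last two terms has integral at most $W(\varphi)$. This proves (3.2). □

The next definition describes the effect of all returns to $\mathcal K$ from step $n$ onwards.

**Definition 3.2.** A *perturbation of level $n$* on a network consists of a chain
$$\partial=\partial_n\subseteq\partial_{n+1}\subseteq\cdots\subseteq V$$
and functions $\theta_k:V\to\mathcal X$, $k\ge n$, vanishing outside $\partial_{k+1}\setminus\partial_k$. Put
$$m_i^k=\sum_{a\in\partial_k}w_{ia},\qquad[\theta_k]=\Big(\sum_im_i^k\|\theta_k(i)\|^p\Big)^{1/p}.$$
Let $u_k$ be the unique solution of
$$u_k=0\ \text{ on }\partial_k,\qquad\sum_jw_{ij}(u_k(i)-u_k(j))=m_i^k\theta_k(i)\quad(i\notin\partial_k).\tag{3.3}$$
We write $v=\sum_{k\ge n}u_k$. Only finitely many terms are nonzero, and $v$ vanishes on $\partial$.

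**Lemma 3.3.** There is a constant $C_2>0$, depending only on $\mathcal X$, $p$ and $\beta$, such that every perturbation satisfies
$$E(v)\le C_2\Big(\sum_k[\theta_k]^\beta\Big)^{p/\beta}.\tag{3.4}$$

**Proof.** Fix $k$. For each $i\in\partial_{k+1}\setminus\partial_k$, delete the edges from $i$ to $\partial_k$ and join $i$ to a new vertex $i^*$ with weight $m_i^k$. Take $\partial_k$ and the new vertices as boundary, with values $0$ on $\partial_k$ and $\theta_k(i)$ at $i^*$.

By (3.3), the harmonic extension of these values equals $u_k$ on $V$. By (3.1) and the symmetry of $(c_{ab})$, its energy is at most $2^pC_1[\theta_k]^p$. The deleted edges contribute to $E(u_k)$ the amount
$$2\sum_im_i^k\|u_k(i)\|^p\le2^p\sum_im_i^k\big(\|u_k(i)-\theta_k(i)\|^p+\|\theta_k(i)\|^p\big),$$
where $i$ runs over $\partial_{k+1}\setminus\partial_k$. The first terms on the right are controlled by the energy just estimated. Thus $E(u_k)\le C[\theta_k]^p$. The triangle inequality for $E^{1/p}$ gives (3.4) with $\beta=1$.

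Now take $p=2$ and scalar values. If $j<k$, then $u_j$ is harmonic off $\partial_{j+1}$, while $u_k$ vanishes on $\partial_k\supseteq\partial_{j+1}$. Summation by parts shows that $u_j$ and $u_k$ are orthogonal for the quadratic form $E$. Hence (3.4) holds with $\beta=2$ for scalars and, by Fubini's theorem, for $L_2$. This also settles $q=2$.

Let $1<q_0<q<2$. The map $(\theta_k)\mapsto(v_i-v_j)$ is given by a real matrix that does not depend on the range space. We have bounded it, independently of the network, as an operator
$$\ell_1(\ell_2(m^k;L_{q_0}))\to\ell_2(w;L_{q_0})\qquad\text{and}\qquad\ell_2(\ell_2(m^k;L_2))\to\ell_2(w;L_2).$$
After complexification, the Riesz–Thorin theorem for mixed norms [5] gives (3.4) for $L_q$ with exponent $\beta_0$, where
$$\frac1q=\frac{1-t}{q_0}+\frac t2,\qquad\frac1{\beta_0}=1-t+\frac t2.$$
As $q_0\to1$, we have $\beta_0\to q$. Inequality (3.4) passes to smaller exponents and to subspaces, so the lemma follows. □

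## 4 Main results

Put $\varepsilon=1/(24C_0)$. Let $\mathcal K\subseteq\mathcal X$ be closed and $\omega$-nearly convex, and let $T>0$ satisfy
$$\int_0^T\omega(t)^\beta\,\frac{dt}t\le\frac{\varepsilon^2}2.\tag{4.1}$$
Such a $T$ exists whenever $\int_0^1\omega^\beta\,dt/t<\infty$.

Let $Z\subseteq\mathcal Y$ and $0<\delta\le T/24$. Let $F:Z\to\mathcal X$ satisfy
$$\|F(z)-F(z')\|\le L\|z-z'\|^\alpha,\qquad d_{\mathcal K}(F(z))\le\delta\qquad\forall z,z'\in Z.\tag{4.2}$$
Put $A=F^{-1}(\mathcal K)$ and
$$R_n=12\delta\,2^{-n},\qquad\omega_0=\varepsilon,\qquad\omega_{n+1}=\omega(R_n),\qquad\delta_n=4C_0\omega_nR_n.$$
Then $\delta_0=2\delta$. Since $\omega$ is nondecreasing and $2R_0\le T$, (4.1) gives $\sum_{n\ge1}\omega_n^\beta\le\varepsilon^2$. Hence
$$\omega_n\le\varepsilon,\qquad\sum_{n\ge0}\omega_n^\beta\le1,\qquad\delta_n\le R_n.\tag{4.3}$$
Finally, set
$$B=2^pC_2,\qquad\kappa=2B(4C_0)^p,\qquad\Lambda_0=2^pC_1^2L^p,\qquad\Lambda_{n+1}=\Lambda_n(1+3^pC_1\kappa\,\omega_n^\beta).$$

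**Definition 4.1.** A *test of level $n$* is a network with a perturbation of level $n$ and a labelling $\varphi:V\to Z$. For $G:Z\to\mathcal X$, write $HG$ for the harmonic extension of $G\circ\varphi|_\partial$. The map $G$ *passes* the test if
$$E(HG+v)\le\Lambda_nW(\varphi)+B\sum_{k\ge n}\omega_k^{\beta-p}[\theta_k]^p.\tag{4.4}$$
We call $G$ *$n$-admissible* if it passes every test of level $n$, equals $F$ on $A$, and satisfies $d_{\mathcal K}(G(z))\le\delta_n/2$ on $Z$.

A test with one edge, $\partial=V$ and $v=0$ shows that every $n$-admissible map satisfies
$$\|G(z)-G(z')\|^p\le\Lambda_n\|z-z'\|^s.\tag{4.5}$$

**Lemma 4.2.** The map $F$ is $0$-admissible.

**Proof.** Lemma 3.1 gives $E(HF)\le C_1^2L^pW(\varphi)$. By Lemma 3.3, Hölder's inequality and (4.3),
$$E(v)\le C_2\Big(\sum_k\omega_k^\beta\big([\theta_k]/\omega_k\big)^\beta\Big)^{p/\beta}\le C_2\sum_k\omega_k^{\beta-p}[\theta_k]^p.$$
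Now use $E(HF+v)\le2^p(E(HF)+E(v))$. □

**Lemma 4.3.** Let $G$ be $n$-admissible. Let $g:Z\to\mathcal K$ equal $F$ on $A$ and satisfy $\|g(z)-G(z)\|\le\delta_n$ on $Z$. Then there is an $(n+1)$-admissible map $G'$ with $\|G'(z)-g(z)\|\le R_n$ on $Z$.

**Proof.** *Step 1: reduction to finitely many convex inequalities.* For $z\in A$, put $D_z=\{F(z)\}$. For $z\notin A$, let $D_z$ be the closure of the set of barycentres of finitely supported probability measures $\mu$ on $\mathcal K$ with
$$\int\|x-g(z)\|^pd\mu\le R_n^p.$$
Each $D_z$ is a closed convex subset of $B(g(z),R_n)$ containing $g(z)$. It is weakly compact because $\mathcal X$ is reflexive. By Lemma 2.5, its points lie within $C_0R_n\omega(R_n)=\delta_{n+1}/2$ of $\mathcal K$.

It is therefore enough to find an element of $\prod_zD_z$ that passes all tests of level $n+1$. Each test is a continuous convex inequality in finitely many values of the map, so it defines a closed set in the product of the weak topologies. By Tychonoff's theorem, we need only consider finitely many tests. Let $Z_0\subseteq Z$ be the finite set of their labels. Outside $Z_0$ we use the values of $g$.

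Let $S$ be the compact convex set of families $\mu=(\mu_z)_{z\in Z_0}$ of probability measures on $g(Z_0)$, with $\mu_z$ the point mass at $g(z)$ for $z\in A$. Let $G_\mu(z)$ be the barycentre of $\mu_z$. Let $\Psi_j(\mu)$ be the left side minus the right side of the $j$-th test inequality for $G_\mu$. For $z\in Z_0\setminus A$, put
$$\Xi_z(\mu)=\int\|x-g(z)\|^pd\mu_z-R_n^p.$$
These functions are convex and continuous on $S$, and we want them all to be nonpositive at one point. By the minimax theorem and continuity in the multipliers, it suffices to prove the following: for any positive numbers $\lambda_j,\nu_z$, some $\mu\in S$ satisfies
$$\sum_j\lambda_j\Psi_j(\mu)+\sum_{z\in Z_0\setminus A}\nu_z\Xi_z(\mu)\le0.\tag{4.6}$$

*Step 2: merging the tests.* Multiply the weights of the $j$-th test by $\lambda_j$ and take the disjoint union of the tests. Identify boundary vertices that have the same label. Add an isolated boundary vertex for each label in $Z_0$ that is missing from the boundary.

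These operations preserve the harmonic extensions and the equations (3.3), since each $u_k$ vanishes on the boundary. We obtain one test of level $n+1$, with vertex set $V$ and boundary $Z_0$, whose defect is $\Psi=\sum_j\lambda_j\Psi_j$. Denote its data by $E$, $H$, $v$ and $\theta_k$, and put
$$W=W(\varphi),\qquad Q=B\sum_{k\ge n+1}\omega_k^{\beta-p}[\theta_k]^p.$$

*Step 3: constructing a test of level $n$.* For each $z\in Z_0\setminus A$, attach a new vertex $z^*$, also labelled $z$, by an edge from $z$ of weight
$$m_z=\nu_z/(\kappa\,\omega_n^\beta).$$
Put $m=\sum_zm_z$. The boundary $\partial_n$ of the enlarged network consists of $Z_0\cap A$ and the vertices $z^*$. Write $H'$ for harmonic extension from this boundary.

Add the vertices $z^*$ to every $\partial_k$ with $k\ge n+1$. This changes neither $W$ nor $Q$, and the old functions $u_k$ extend by zero. We have $\partial_{n+1}\setminus\partial_n=Z_0\setminus A$. On this set define
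$$\theta_n(z)=\frac{m_z}{m_z^n}\,(g(z)-G(z)).$$
Since $m_z^n\ge m_z$, we get $[\theta_n]^p\le\delta_n^pm$. The function equal to $H'(g-G)$ on $V$ and to zero at each $z^*$ solves (3.3) with $k=n$. It is therefore $u_n$.

Start the walk on the enlarged network at $z\in Z_0$. Let $\mu_z$ be the law of the value of $g\circ\varphi$ at its first visit to $\partial_n$. Then $\mu\in S$ and $G_\mu=H'g$ on $Z_0$. Since $H'g$ is harmonic on $V\setminus Z_0$, it follows that
$$HG_\mu+v=H'g+v=H'G+u_n+v\qquad\text{on }V.$$
The map $G$ passes the new test. Dropping the new edges from the energy gives
$$E(HG_\mu+v)\le\Lambda_nW+Q+B\omega_n^{\beta-p}\delta_n^pm.\tag{4.7}$$

*Step 4: the moment bounds.* In the enlarged network, $c_{z^*b}=m_zh_z(b)$. We use (4.5), (3.2), the symmetry of $(c_{ab})$, and the equality $g=G$ on $A$. They give
$$\begin{aligned}\sum_zm_z\int\|x-g(z)\|^pd\mu_z&\le\sum_{a,b}c_{ab}\|g(\varphi_a)-g(\varphi_b)\|^p\\&\le3^{p-1}\Big(\Lambda_n\sum_{a,b}c_{ab}\|\varphi_a-\varphi_b\|^s+2\delta_n^pm\Big)\\&\le3^p\big(C_1\Lambda_nW+\delta_n^pm\big).\end{aligned}\tag{4.8}$$

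Multiply (4.8) by $\kappa\omega_n^\beta$ and add (4.7). By the definition of $\Lambda_{n+1}$, the terms containing $W$ and $Q$ cancel in (4.6). The left side of (4.6) is therefore at most
$$\omega_n^\beta\,m\,R_n^p\big(B(4C_0)^p+\kappa(12C_0\omega_n)^p-\kappa\big).$$
The first term in the bracket is $\kappa/2$. The second is at most $\kappa/2$ by (4.3). This proves (4.6). □

**Algorithm 4.4.** Set $F_0=F$. Given an $n$-admissible map $F_n$:

(i) choose $g_n(z)\in\mathcal K$ with $\|g_n(z)-F_n(z)\|\le\delta_n$, taking $g_n=F$ on $A$;

(ii) use Lemma 4.3 to choose an $(n+1)$-admissible map $F_{n+1}$ within $R_n$ of $g_n$.

Step (i) is an inexact projection and needs no nearest points. Step (ii) uses compactness, so the scheme proves existence and is not a numerical method.

**Theorem 4.5.** Assume (H1) and (H2). Let $\mathcal K\subseteq\mathcal X$ be closed and $\omega$-nearly convex, let $T$ satisfy (4.1), and let $0<\delta\le T/24$. Let $Z\subseteq\mathcal Y$, and let $F:Z\to\mathcal X$ satisfy (4.2).

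Then the maps of Algorithm 4.4 converge uniformly to a map $f:Z\to\mathcal K$ such that, for all $z,z'\in Z$,
$$\|f(z)-f(z')\|\le CL\|z-z'\|^\alpha,\qquad\|f(z)-F(z)\|\le48\delta.$$
Moreover, $f(z)=F(z)$ whenever $F(z)\in\mathcal K$. The constant $C$ depends only on the data in (H1) and (H2).

**Proof.** Lemmas 4.2 and 4.3 show that the algorithm is well defined. We have
$$\|F_{n+1}(z)-F_n(z)\|\le R_n+\delta_n\le2R_n.$$
Thus $F_n$ converges uniformly to a map $f$ within $4R_0=48\delta$ of $F$. Since $\delta_n\to0$ and $\mathcal K$ is closed, $f$ takes values in $\mathcal K$. Each $F_n$ equals $F$ on $A$, and so does $f$. Finally, (4.3) gives
$$\Lambda_n\le\Lambda_0\exp(3^pC_1\kappa),$$
and the Hölder estimate follows from (4.5). □

**Corollary 4.6.** Assume (H1) and (H2). Let $\mathcal K\subseteq\mathcal X$ be closed and $\omega$-nearly convex, and let $T$ satisfy (4.1). There are $c,C>0$, depending only on the data in (H1) and (H2), with the following property.

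If $\emptyset\ne Z_1\subseteq\mathcal Y$ and $g:Z_1\to\mathcal K$ is $\alpha$-Hölder with constant $L>0$, then $g$ extends to a map
$$f:\{y\in\mathcal Y:\operatorname{dist}(y,Z_1)<(cT/L)^{1/\alpha}\}\longrightarrow\mathcal K$$
that is $\alpha$-Hölder with constant $CL$.

**Proof.** By Proposition 2.1(c), $g$ has an extension $F:\mathcal Y\to\mathcal X$ with constant $C'L$. On the indicated neighbourhood, $d_{\mathcal K}(F(y))\le C'cT$. Take $c=1/(24C')$ and apply Theorem 4.5. □

The restriction to a neighbourhood is necessary, as a two-point set $\mathcal K$ shows.

**Corollary 4.7.** Assume (H1), and let $\mathcal X$ also be $q$-uniformly smooth. Theorem 4.5 and Corollary 4.6 apply to every uniformly $r$-prox-regular set $\mathcal K\subseteq\mathcal X$, with $\beta=1$ and $T=c'r$. Here $c'>0$ depends only on $\mathcal X$ and $q$.

In particular, let $\mathcal X$ be $L_q$ or $W^{m,q}$ with $1<q\le2$, and let $\mathcal Y$ be a Hilbert space or $L_{q'}$ with $2\le q'<\infty$. Then both conclusions hold for Lipschitz maps.

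**Proof.** For the modulus in Lemma 2.4, the integral in (4.1) with $\beta=1$ equals $C(T/r)^{q-1}/(q-1)$. In the particular case, $p=s=2$. □

The next theorem shows that the threshold $q$ in (H2) cannot be raised. The example is a snowflake curve; related constructions appear in [8, Section 5].

**Theorem 4.8.** Let $1<q\le2$, and let $\omega$ be a modulus with $\int_0^1\omega^q\,dt/t=\infty$. There is a compact $\omega$-nearly convex arc $\mathcal K\subseteq\ell_q$ in which every Lipschitz path is constant. For this set, the conclusion of Corollary 4.6 fails for Lipschitz maps on two-point subsets of $\mathbb R$.

**Proof.** Put $\tau_k=2^{-k}$, $\eta_k=\min\{1,\omega(\tau_k)\}$ and $\gamma=2^{-10}$. Since $\eta_k\ge\eta_{k-1}/2$, we can define $b_k\ge0$ by
$$b_k^q=\gamma^q(\eta_k^q-2^{-q}\eta_{k-1}^q),\qquad k\ge1.$$
Then $b_k\le\gamma\eta_k$ and $\sum_kb_k^q=\infty$. Telescoping gives
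$$\sum_{k=1}^n2^{q(k-n)}b_k^q\le\gamma^q\eta_n^q.\tag{4.9}$$

Define $\sigma_0=1$, $a_k=b_k\sigma_{k-1}$ and $\sigma_k^q=\sigma_{k-1}^q+a_k^q$. Then $\sigma_k\to\infty$ and $\sigma_{k-1}\le\sigma_k\le\frac32\sigma_{k-1}$. The numbers $\varrho_k=\sigma_k\tau_k$ decrease to zero, and $\varrho_k\le2\varrho_{k+1}$. Let $\mathcal K=\Gamma([0,1])$, where
$$\Gamma(\xi)=\Big(\xi,\ \big(a_k\tau_k\cos(\xi/\tau_k),\ a_k\tau_k\sin(\xi/\tau_k)\big)_{k\ge1}\Big)\in\ell_q.$$

If $|\xi-\xi'|\le\tau_n$ and $k\le n$, the $k$-th pair of coordinates changes by at least $a_k|\xi-\xi'|/2$ in norm. Hence
$$\|\Gamma(\xi)-\Gamma(\xi')\|\ge\tfrac12\sigma_n|\xi-\xi'|\qquad\text{whenever }|\xi-\xi'|\le\tau_n.\tag{4.10}$$
The first coordinate of an $L$-Lipschitz path in $\mathcal K$ is thus locally $(2L/\sigma_n)$-Lipschitz for every $n$. So the path is constant. Since $\mathcal K$ contains distinct points arbitrarily close together, the extension property fails.

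It remains to check near convexity. Fix $\xi_0\in[0,1]$ and $t>0$. Let $n$ be the largest index with $t<\varrho_n/4$, or let $n=0$ if there is none. Then $\tau_n\le\varrho_n\le8t$. By (4.10), every point of $\mathcal K\cap B(\Gamma(\xi_0),t)$ has parameter within $\tau_n$ of $\xi_0$.

Let $z=\sum_i\lambda_i\Gamma(\xi_i)$ be a convex combination of such points, and put $\bar\xi=\sum_i\lambda_i\xi_i$. The $k$-th pair of coordinates of $z-\Gamma(\bar\xi)$ has norm at most $4a_k\tau_n2^{-|k-n|}$. This follows from Taylor's formula for $k\le n$, and from the radius $a_k\tau_k$ of the circle for $k>n$.

For $k\le n$ we use (4.9). For $k>n$ we use $a_k\le\gamma\eta_n\sigma_n(3/2)^{k-n}$. Together they give
$$d_{\mathcal K}(z)\le4\tau_n\Big(\sum_ka_k^q2^{-q|k-n|}\Big)^{1/q}\le16\gamma\varrho_n\eta_n\le16\gamma\cdot8t\cdot8\omega(t)=t\omega(t).\qquad\square$$

For example, let $\omega(t)=(\log(1/t))^{-a}$ near zero, with $a>0$. Let $\mathcal X$ be $\ell_q$ or $L_q[0,1]$, with $1<q\le2$. Then every closed $\omega$-nearly convex subset of $\mathcal X$ has the neighbourhood extension property for Lipschitz maps from Hilbert space **if and only if $a>1/q$**.

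**Remark 4.9.** Let $\mathcal X$ be uniformly convex and not isomorphic to a Hilbert space. By [12], it has an uncomplemented closed subspace $N$, which is uniformly $r$-prox-regular for every $r$.

Suppose that $P$ were a Lipschitz retraction from a tube $\{d_N<\rho\}$ onto $N$. A pointwise weak cluster point of the maps $x\mapsto nP(x/n)$ would be a Lipschitz retraction of $\mathcal X$ onto $N$. By Lindenstrauss's theorem [11], a reflexive subspace that is a Lipschitz retract is complemented. This is a contradiction.

Thus the Lipschitz estimate in [18, Proposition 2.6(b)] fails in $L_q[0,1]$ for $1<q<\infty$, $q\ne2$, for the metric projection and for every other retraction. Taking $\mathcal Y=\mathcal X=L_q[0,1]$ with $1<q<2$, and $F$ the identity, also shows that 2-uniform smoothness of the domain cannot be omitted from the Lipschitz case of Theorem 4.5.
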